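\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\III}{\mathbb{I}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\D}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Limit laws for defensive forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The K29 strategy of defensive forecasting is designed to be calibrated on every sequence of observations. We ask what it actually forecasts when the observations in a linear protocol are independent and identically distributed, with covariance matrix $\Sigma$. For the Gaussian kernel and other smooth decreasing radial kernels, in any finite dimension, the forecasts converge almost surely to the true mean. The error is of order $n^{-1/4}$ and is asymptotically normal, with covariance proportional to the square root of $\Sigma$; the strategy turns into full-matrix AdaGrad, with the bandwidth as its learning rate. For the Sobolev kernel on the line the forecasts again converge almost surely, but the error is of order $n^{-1/3}$ and its limit law is Student's distribution with five degrees of freedom. Both results hold however the strategy chooses among the zeros of its vector field. They come from a conservation law, which also shows that no non-degenerate continuous kernel attains the usual rate $n^{-1/2}$ in mean square.
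\end{abstract}

\section{Introduction}

In \cite{linear} Vovk, Nouretdinov, Takemura and Shafer extended the K29 forecasting strategy from binary observations \cite{binary} to observations in a Hilbert space. The strategy forecasts with a zero of a vector field built from its past errors. Its guarantees hold for all sequences of observations, but they concern sums over the rounds and say nothing about any single forecast. In this paper we let Reality roll a die, or more generally draw independent observations with a fixed distribution and mean $\theta$. Do the forecasts $f_n$ converge to $\theta$, and if so, what is the law of the error?

The question is not answered by the usual theory of stochastic approximation. The strategy has no step size, its state is a function, and the field may have several zeros far apart. The only direct evidence that we know is an experiment in \cite{binary}, where K29 was hard to tell from Laplace's rule over 1000 tosses of a coin. We will see that the two have different rates of convergence.

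The closest theorem is Vovk's version of Jeffreys's law (\cite{leading}, \S5), which gives $\sum_{i\le n}|f_i-\theta|^2=O(\sqrt n)$ with high probability for certain defensive strategies. Such a bound allows infinitely many large errors. The worst-case tightness of calibration bounds for a variant of K29 is studied in \cite{resolution}. Recent work has produced new worst-case guarantees and efficient randomized versions \cite{survey,generation}, and has identified the strategy of the opponent against whom K29 defends as Follow the Regularized Leader \cite{reduction}. As far as we know, neither the convergence of the forecasts themselves, nor a lower bound on their error for i.i.d.\ observations, nor a limit law has been proved for any kernel.

The protocol is described in \S\ref{sec:protocol}. In \S\ref{sec:conservation} we note that the main inequality of \cite{linear} comes from the trace of a matrix identity, and deduce a lower bound on the error for general kernels. Exact answers are then given for the kernel used in the experiments of \cite{binary} and for the one-dimensional kernel used as the example in \cite{linear}. Smooth radial kernels, in any finite dimension, are the subject of \S\ref{sec:smooth} and Appendix~\ref{app:remainder}. The Sobolev kernel on the line is the subject of \S\ref{sec:sobolev} and Appendix~\ref{app:diffusion}.

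The recursion that emerges in \S\ref{sec:smooth} is the full-matrix AdaGrad of Duchi, Hazan and Singer \cite{adagrad}; see also \cite{mcmahan}, and \cite{fulladagrad} for the asymptotics of a variant. Once it has emerged, asymptotic normality follows from a theorem of Fabian \cite{fabian}. In \S\ref{sec:sobolev} we use a discrete form of Tanaka's formula to express the slope of the field through a local time. A relation of this kind appears, for a different flow, in the work of Bass and Burdzy \cite{bass}.

\section{Forecasting random observations}\label{sec:protocol}

We use the linear protocol of \cite{linear} in finite dimension and without the data $x_n$, and we fix a randomized strategy for Reality.

\bigskip
\noindent\textsc{Stochastic Forecasting Game}

\noindent\textbf{Players:} Forecaster, Reality

\noindent\textbf{Parameters:} a bounded set $\bY\subset\R^m$ with closed convex hull $\bF$; a probability distribution on $\bY$ with mean $\theta$ and non-singular covariance matrix $\Sigma$

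\noindent\textbf{Protocol:}

\noindent\quad FOR $n=1,2,\ldots$:\\
\hspace*{2em}Forecaster chooses $f_n\in\bF$.\\
\hspace*{2em}Reality draws $y_n$ from the distribution, independently of the past.\\
\hspace*{1em}END FOR
\bigskip

\noindent The mean $\theta$ is an interior point of $\bF$, since otherwise a supporting hyperplane would carry the distribution.

Let $\bk(f,u)=\langle\Phi(f),\Phi(u)\rangle$ be a continuous kernel on $\bF$, where $\Phi$ takes values in a Hilbert space $\bH$. Put
\[
 r_i:=y_i-f_i,\qquad S_n(u):=\sum_{i=1}^n\bk(f_i,u)\,r_i,\qquad S_0:=0.
\]
By a \emph{version of K29} we mean any measurable rule that chooses $f_{n+1}\in\bF$, as a function of $y_1,\ldots,y_n$, so that
\begin{equation}\label{eq:K29}
 \langle S_n(f_{n+1}),\,y-f_{n+1}\rangle\le0\qquad\text{for all }y\in\bF.
\end{equation}
Such a point exists by Theorem~1 of \cite{linear}. At an interior point, (\ref{eq:K29}) means that $S_n(f_{n+1})=0$. Our theorems hold for every version.

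\subsection*{Special cases}

In binary forecasting, $m=1$ and $\Sigma=\theta(1-\theta)$. In multi-class forecasting we identify $\R^m$ with the affine hull of the simplex. Then $\theta$ is the vector of class probabilities, and $\Sigma$ is the restriction of $\mathrm{diag}(\theta)-\theta\theta^\top$ to vectors with zero sum; it is non-singular when all classes are possible. In mean-variance forecasting, $y=(t,t^2)$, and $\Sigma$ is non-singular when the support of $t$ has at least three points.

\subsection*{Conventions}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $D$ for the diameter of $\bF$. The letters $c$ and $C$ denote positive constants that depend only on the parameters of the game and on the kernel. In almost sure statements the symbols $O$ and $o$ may depend on the path. The symbol $o_P$ refers to convergence in probability, and $\Rightarrow$ to convergence in law. \emph{In all proofs and lemmas we move the origin so that $\theta=0$.}

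We will use the following form of the martingale strong law (\cite{hall}, Theorems 2.15 and 2.18). A real martingale $M_n$ with square-integrable increments and predictable variation $\langle M\rangle_n$ satisfies
\begin{equation}\label{eq:slln}
 M_n=O\bigl(1+\langle M\rangle_n^{3/5}\bigr)\quad\text{almost surely.}
\end{equation}

\section{A conservation law}\label{sec:conservation}

Regard the tensor $W_n:=\sum_{i\le n}r_i\otimes\Phi(f_i)$ as an operator from $\bH$ to $\R^m$, so that $S_n(u)=W_n\Phi(u)$, and let $\|W_n\|$ be its Hilbert--Schmidt norm. Expanding the product gives
\begin{equation}\label{eq:energy}
 W_nW_n^*=\sum_{i=1}^n\bk(f_i,f_i)\,r_ir_i^\top
 +\sum_{i=1}^n\bigl(S_{i-1}(f_i)\,r_i^\top+r_i\,S_{i-1}(f_i)^\top\bigr).
\end{equation}
Taking the trace and using (\ref{eq:K29}), we recover Theorem~3 of \cite{linear}:
\begin{equation}\label{eq:bound}
 \|W_n\|\le C\sqrt n,\qquad\text{and hence}\qquad\sup_{u\in\bF}|S_n(u)|\le C\sqrt n.
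\end{equation}
But only forecasts on the boundary of $\bF$ contribute to the second sum in (\ref{eq:energy}). So long as K29 stays inside $\bF$, it must keep $W_n$ at size $\sqrt n$, and it cannot do this if its forecasts are too close to one another.

\begin{theorem}\label{thm:lower}
Let $\bk$ be continuous and $\bk(\theta,\theta)>0$. Every version of K29 satisfies
\[
 \limsup_{n\to\infty}\;n\,\E|f_n-\theta|^2=\infty.
\]
If $\|\Phi(u)-\Phi(\theta)\|^2\le C|u-\theta|^\alpha$ on $\bF$ for some $\alpha\in(0,2]$, then
\[
 \limsup_{n\to\infty}\;n^{2/(2+\alpha)}\,\E|f_n-\theta|^2>0.
\]
\end{theorem}

\begin{proof}
Suppose that one of the two assertions fails. Then $f_n\to0$ in probability, and
\begin{equation}\label{eq:small}
 \sum_{i\le n}\E|f_i|^2=o(\sqrt n),\qquad
 \sum_{i\le n}\E\bigl(|f_i|\,\|\Phi(f_i)-\Phi(0)\|\bigr)=o(\sqrt n).
\end{equation}
In the first case the second relation follows from $\|\Phi(u)-\Phi(0)\|\le\epsilon+C_\epsilon|u|$, which holds for every $\epsilon>0$ with a suitable $C_\epsilon$. In the second case it follows from $\E|f_i|^{1+\alpha/2}\le(\E|f_i|^2)^{(2+\alpha)/4}=o(i^{-1/2})$.

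Write
\[
 W_n=\Bigl(\sum_{i\le n}r_i\Bigr)\otimes\Phi(0)+\widetilde W_n,\qquad
 \widetilde W_n:=\sum_{i\le n}(y_i-f_i)\otimes(\Phi(f_i)-\Phi(0)).
\]
The terms of $\widetilde W_n$ containing $y_i$ form a martingale with second moment $o(n)$, and the others are bounded by (\ref{eq:small}). So $\widetilde W_n=o_P(\sqrt n)$. With probability tending to one, $W_n\Phi(f_{n+1})=0$ and $\bk(0,f_{n+1})\ge\bk(0,0)/2$. Therefore $\sum_{i\le n}r_i=o_P(\sqrt n)$, and $W_n=o_P(\sqrt n)$.

On the other hand, by (\ref{eq:small}) the expected number of boundary forecasts among the first $n$ is $o(\sqrt n)$. By (\ref{eq:bound}) the second sum in (\ref{eq:energy}) is then $o_P(n)$. Hence $W_nW_n^*/n\to\bk(0,0)\Sigma$ in probability, a contradiction.
\end{proof}

Smooth kernels have $\alpha=2$, and the tensor products of Sobolev kernels used in \cite{linear} have $\alpha=1$. This suggests errors of order $n^{-1/4}$ and $n^{-1/3}$, respectively.

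\section{K29 with smooth kernels}\label{sec:smooth}

In this section $\bk(f,u)=\kappa(|f-u|^2)$ is a kernel on $\R^m$, where
\[
 \kappa\in C^2[0,\infty),\qquad\kappa(0)=1,\qquad\kappa'<0\ \text{ on }[0,D^2].
\]
We call $h:=(-2\kappa'(0))^{-1/2}$ its \emph{bandwidth}. The main example is the Gaussian kernel $\exp(-|f-u|^2/(2h^2))$.

\begin{theorem}\label{thm:smooth}
For every version of K29 with such a kernel, almost surely $f_n\to\theta$,
\begin{gather}
 \frac1{\sqrt n}\sum_{i=1}^n(f_i-\theta)(f_i-\theta)^\top\to h\,\Sigma^{1/2},\label{eq:cumulative}\\
 f_{n+1}=f_n+h\Bigl(\sum_{i=1}^nr_ir_i^\top\Bigr)^{-1/2}r_n+o(n^{-1/2}).\label{eq:adagrad}
\end{gather}
Moreover,
\begin{equation}\label{eq:clt}
 n^{1/4}(f_n-\theta)\Rightarrow N\Bigl(0,\frac h2\,\Sigma^{1/2}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Dividing observations and forecasts by $h$, we may assume $h=1$.

\emph{Decomposition of the field.}
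Since $\bk$ is twice continuously differentiable, $\Phi$ is continuously differentiable (\cite{svm}, Lemma 4.34). Put $e_0:=\Phi(0)$ and $e_j:=\partial_j\Phi(0)$ for $j=1,\ldots,m$. Differentiating the kernel shows that these vectors are orthonormal and that
\[
 \Phi(u)=\gamma(u)e_0+\rho(u)\sum_{j=1}^mu_je_j+\phi(u),
\]
where $\gamma(u):=\kappa(|u|^2)$, $\rho(u):=-2\kappa'(|u|^2)$, and $\phi(u)$ is orthogonal to $e_0,\ldots,e_m$. With $t=|u|^2$ we have $\|\phi(u)\|^2=1-\kappa(t)^2-4t\kappa'(t)^2=O(t^2)$. Thus $\gamma(0)=\rho(0)=1$ and, on $\bF$,
\[
 |\gamma|\le1,\qquad c\le\rho\le C,\qquad\|\phi(u)\|\le C|u|^2.
\]
The corresponding three parts of $W_n$ are given by
\[
 b_n:=\sum_{i\le n}\gamma(f_i)r_i,\quad
 J_n:=-\sum_{i\le n}\rho(f_i)r_if_i^\top,\quad
 Q_n:=\sum_{i\le n}r_i\otimes\phi(f_i).
\]
They satisfy
\begin{align}
 S_n(u)&=\gamma(u)b_n-\rho(u)J_nu+Q_n\phi(u),\label{eq:field}\\
 W_nW_n^*&=b_nb_n^\top+J_nJ_n^\top+Q_nQ_n^*.\label{eq:parts}
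\end{align}
In particular, each of them has norm at most $C\sqrt n$.

\emph{The linear part.}
Write $J_n=P_n-M_n$, where
\[
 P_n:=\sum_{i\le n}\rho(f_i)f_if_i^\top,\qquad M_n:=\sum_{i\le n}\rho(f_i)y_if_i^\top.
\]
The matrix $P_n$ is symmetric and positive semidefinite, and $M_n$ is a martingale. Let $T_n:=\sum_{i\le n}|f_i|^2$. By (\ref{eq:slln}), $M_n=O(1+T_n^{3/5})$. Since $cT_n\le\tr P_n\le C\sqrt n+C|M_n|$, almost surely
\begin{equation}\label{eq:apriori}
 T_n=O(\sqrt n),\qquad M_n=o(\sqrt n).
\end{equation}
This still permits about $\sqrt n$ forecasts far from the origin, enough to make the other two parts as large as $J_n$. Lemma~\ref{lem:remainder} in Appendix~\ref{app:remainder} excludes this possibility: $b_n$ and $Q_n$ are almost surely $o(\sqrt n)$. Hence, uniformly on $\bF$,
\begin{equation}\label{eq:linear}
 S_n(u)=-\rho(u)P_nu+o(\sqrt n).
\end{equation}

\emph{Convergence.}
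Let $f=f_{n+1}$. Since $\bF$ contains a ball about the origin, (\ref{eq:K29}) and (\ref{eq:linear}) give
\begin{equation}\label{eq:inward}
 c\,|S_n(f)|\le\langle S_n(f),f\rangle=-\rho(f)\langle P_nf,f\rangle+o(\sqrt n).
\end{equation}
Therefore $S_n(f_{n+1})=o(\sqrt n)$, and the second sum in (\ref{eq:energy}) is $o(n)$. The first sum is $n\Sigma+o(n)$, by the strong law and $T_n=o(n)$. Now (\ref{eq:parts}) shows that $P_n^2/n\to\Sigma$. As $P_n$ is positive semidefinite,
\[
 P_n/\sqrt n\to\Sigma^{1/2}.
\]
Returning to (\ref{eq:inward}), we obtain $f_n\to0$. Then $\rho(f_n)\to1$, and (\ref{eq:cumulative}) follows.

\emph{The recursion.}
The derivative of $S_n$ is $S_n'(u)=-J_n+W_n(\Phi'(u)-\Phi'(0))$. So
\begin{equation}\label{eq:derivative}
 S_n'(u)/\sqrt n\to-\Sigma^{1/2}\qquad\text{as }n\to\infty\text{ and }u\to0.
\end{equation}
For large $n$ the forecasts are interior, so that $S_n(f_n)=r_n$ and $S_n(f_{n+1})=0$. Integrating (\ref{eq:derivative}) from $f_n$ to $f_{n+1}$ gives $r_n=\sqrt n\,(\Sigma^{1/2}+o(1))(f_{n+1}-f_n)$. This proves (\ref{eq:adagrad}).

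\emph{The limit law.}
We use the following special case of Theorem 2.2 in \cite{fabian}. Suppose
\[
 U_{n+1}=(I-n^{-1/2}\Gamma_n)U_n+n^{-1/2}a_ny_n+n^{-3/4}z_n,
\]
where $U_n,\Gamma_n,a_n,z_n$ are functions of $y_1,\ldots,y_{n-1}$. Suppose that almost surely $a_n\to1$, $z_n\to0$ and $\Gamma_n\to\Gamma$, a non-random symmetric positive definite matrix. Then $n^{1/4}U_n\Rightarrow N(0,\Lambda)$, where $\Gamma\Lambda+\Lambda\Gamma=\Sigma$.

Take $U_n:=b_{n-1}/\sqrt n=S_{n-1}(0)/\sqrt n$. Let $G_n$ be the inverse of the matrix $-n^{-1/2}\int_0^1S_{n-1}'(tf_n)\D t$, or zero if this matrix is singular. Then $G_n\to\Sigma^{-1/2}$, and $f_n=G_nU_n$ for all large $n$. The equation $b_n=b_{n-1}+\gamma(f_n)(y_n-f_n)$ takes the required form with $q_n:=\sqrt{n/(n+1)}$ and
\[
 a_n=q_n\gamma(f_n),\quad\Gamma_n=a_nG_n+\sqrt n\,(1-q_n)I,\quad z_n=n^{1/4}a_n(G_nU_n-f_n).
\]
Thus $\Gamma=\Sigma^{-1/2}$ and $\Lambda=\frac12\Sigma^{3/2}$. The limiting covariance of $n^{1/4}f_n$ is $\Gamma\Lambda\Gamma=\frac12\Sigma^{1/2}$.
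\end{proof}

Without its remainder, (\ref{eq:adagrad}) is full-matrix AdaGrad for the loss $\frac12|y-f|^2$ with learning rate $h$. No matrix is inverted in the definition of K29; the preconditioner is forced by (\ref{eq:energy}).

For a fair coin the variance in (\ref{eq:clt}) corresponds to $h/(4\sqrt n)$ for $f_n$, against $1/(4n)$ for Laplace's rule. The experiment in \cite{binary} had $h=0.01\sqrt2$. For this value the first expression overtakes the second only at $n=5000$, which may explain why no difference was seen in 1000 tosses.

\begin{remark}
The condition $\kappa'<0$ cannot be dropped. Let $m=1$ and $\bk(f,u)=\cos(\omega(f-u))e^{-(f-u)^2}$, with $\omega$ so large that $\rho$ changes sign inside $\bF$. Consider the version that chooses the solution of (\ref{eq:K29}) farthest from the previous forecast (the smaller one in case of a tie). On the event $f_n\to0$ the proof above needs $\rho\ge c$ only near $0$. It therefore still shows, after rescaling, that $S_n(u)/\sqrt n\to-\Sigma^{1/2}\rho(u)u$ uniformly. But then $S_n$ has zeros bounded away from $0$ for all large $n$, and the steps of this version cannot tend to zero. So the event has probability zero.
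\end{remark}

\section{K29 with the Sobolev kernel}\label{sec:sobolev}

Now let $m=1$, $\bF=[A,B]$, $\Sigma=\sigma^2$, and $\bk(f,u)=\exp(-|f-u|/h)$. For $h=1$ this is the Sobolev kernel of \cite{linear}, up to a factor that does not affect the strategy. By rescaling we may again assume $h=1$ in the lemmas and proofs.

\subsection*{A local conservation law}

For this kernel (\ref{eq:energy}) has a local form. Let $S_n'$ be the right derivative and put
\[
 L_n(u):=|S_n(u)|-S_n'(u),\qquad u\in[A,B).
\]
The next lemma involves no probability. It says that each round adds to $L_n^2$ a known mass, located between two consecutive forecasts.

\begin{lemma}\label{lem:local}
For every sequence of observations and every version of K29:
\begin{enumerate}
\item[(a)] $S_n\ge0$ on $[A,f_{n+1})$ and $S_n\le0$ on $[f_{n+1},B)$;
\item[(b)] $0=L_0\le L_1\le L_2\le\cdots$;
\item[(c)] the measure $\nu_n:=(L_n^2-L_{n-1}^2)\D u$ is concentrated between $f_n$ and $f_{n+1}$. Its mass $|\nu_n|$ is at most $2r_n^2$, with equality if $f_n,f_{n+1}\in(A,B)$. Moreover,
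\[
 \int|u-f_n|\,\nu_n(\mathrm du)\le D\int_A^B(L_n-L_{n-1})\D u.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_n(u):=1$ for $u<f_n$ and $s_n(u):=-1$ for $u\ge f_n$. Suppose, by induction, that $L_n\ge0$. Then $e^{-u}S_n(u)$ is non-increasing on any interval where $S_n>0$, and $e^uS_n(u)$ is non-increasing on any interval where $S_n<0$. So, as $u$ grows, $S_n$ can neither become positive nor cease to be negative. By (\ref{eq:K29}), $S_n(f_{n+1})\ge0$ if $f_{n+1}>A$, and $S_n(f_{n+1})\le0$ if $f_{n+1}<B$. This gives (a), that is, $|S_n|=s_{n+1}S_n$.

The increment $S_{n+1}-S_n=r_{n+1}e^{-|u-f_{n+1}|}$ has right derivative $s_{n+1}(S_{n+1}-S_n)$. Hence
\[
 L_{n+1}-L_n=|S_{n+1}|-s_{n+1}S_{n+1}\ge0,
\]
which completes the induction and proves (b). Applying (a) to the last formula gives the Tanaka-type identity
\[
 L_n-L_{n-1}=(s_{n+1}-s_n)S_n=2|S_n|\,\III_{I_n},
\]
where $I_n:=\{s_n\ne s_{n+1}\}$ is the interval between $f_n$ and $f_{n+1}$. On $I_n$ we therefore have $L_n+L_{n-1}=2L_n-2|S_n|=-2S_n'$, and so
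\[
 L_n^2-L_{n-1}^2=-4|S_n|S_n'\,\III_{I_n}.
\]

Suppose $f_n<f_{n+1}$. On $I_n$ we have $S_{n-1}\le0\le S_n$, whence $0\le S_n\le|r_n|$. The density of $\nu_n$ there is $-2(S_n^2)'$, so
\[
 \nu_n\bigl([u,f_{n+1})\bigr)=2S_n(u)^2-2S_n(f_{n+1})^2,\qquad u\in I_n.
\]
Taking $u=f_n$ bounds the mass. If both forecasts are interior, then $S_n(f_n)=r_n$ and $S_n(f_{n+1})=0$, and there is equality. The right-hand side is at most $2D|S_n(u)|$, and integration over $u\in I_n$ gives the last claim. The case $f_{n+1}<f_n$ is symmetric. If $f_n=f_{n+1}$, then $\nu_n=0$; if this point is interior, then also $r_n=0$.
\end{proof}

By the lemma, $\int L_n^2\D u\le2D^2n$, and so $\int L_n\D u\le C\sqrt n$. Summing (c) over the rounds, we find for any Lipschitz function $g$ that
\begin{equation}\label{eq:occupation}
 \Bigl|\int_A^Bg\,L_n^2\D u-\sum_{i\le n}g(f_i)|\nu_i|\Bigr|\le C\,\mathrm{Lip}(g)\sqrt n.
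\end{equation}
Thus $L_n^2$ is essentially a weighted density of the past forecasts. There is also a linear relation between $L_n$ and the past forecasts. Direct differentiation and (\ref{eq:bound}) give
\begin{equation}\label{eq:R}
\begin{gathered}
 R_n(u):=-S_n(u)-S_n'(u)=2\sum_{i\le n:\,f_i>u}(f_i-y_i)e^{u-f_i},\\
 0\le L_n-R_n=|S_n|+S_n\le C\sqrt n.
\end{gathered}
\end{equation}
For random observations the quadratic relation (\ref{eq:occupation}) and the linear relation (\ref{eq:R}) together determine the shape of $L_n$.

\subsection*{Student's law}

\begin{theorem}\label{thm:sobolev}
Put $\beta:=(\pi\sigma^2h)^{1/3}$. For every version of K29 with the kernel $\exp(-|f-u|/h)$,
\begin{equation}\label{eq:tail}
 \sum_{n=1}^\infty\Prob(|f_n-\theta|>u)\le Cu^{-3}\qquad\text{for all }u>0.
\end{equation}
In particular, $f_n\to\theta$ almost surely. Moreover,
\begin{gather}
 n^{-1/3}\sum_{i=1}^n(f_i-\theta)^2\to\beta^2\quad\text{in probability},\label{eq:cumulative2}\\
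 n^{1/3}(f_n-\theta)\Rightarrow\frac{\beta}{\sqrt5}\,t_5,\label{eq:student}
\end{gather}
where $t_5$ has Student's distribution with five degrees of freedom. In other words, the limiting density is $\frac{8\beta^5}{3\pi}(\beta^2+v^2)^{-3}$.
\end{theorem}

\begin{proof}
\emph{The tail bound.}
Fix $n$ and let $N(u):=\sum_{i\le n}\Prob(f_i>u)$. For $0<u<B$, (\ref{eq:R}) gives $\E L_n(u)\ge\E R_n(u)\ge cuN(u)$. The measure $\nu_i$ charges $(u,B)$ only if $f_i>u$ or $f_{i+1}>u$. By Jensen's inequality and Lemma~\ref{lem:local}(c),
\[
 c\int_u^Bw^2N(w)^2\D w\le\E\int_u^BL_n^2\D w\le2D^2(2N(u)+1).
\]
The function $N$ is non-increasing and vanishes on $[B,\infty)$. Hence $u^3N(2u)^2\le C(N(u)+1)$. Multiplying by $u^3$, we see that the finite number $N^*:=\sup_{u>0}u^3N(u)$ satisfies $(N^*/8)^2\le C(N^*+B^3)$. So $N^*$ is bounded independently of $n$. The same argument applies to the left of the origin, and (\ref{eq:tail}) follows. The Borel--Cantelli lemma gives $f_n\to0$.

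\emph{Rescaling.}
Put
\[
 \mu_n:=\frac1n\sum_{i\le n}\delta_{n^{1/3}f_i},\qquad\ell_n(v):=n^{-2/3}L_n(n^{-1/3}v).
\]
By (\ref{eq:tail}), $\E\mu_n(|v|>K)\le CK^{-3}$, and therefore $\E\int|v|^{5/2}\D\mu_n\le C$. Let $\mathcal P_2$ be the space of probability measures on $\R$ with finite second moment, where convergence means weak convergence together with convergence of second moments. Sets of measures with bounded moment of order $5/2$ are relatively compact in $\mathcal P_2$. So the random elements $\mu_n$ of $\mathcal P_2$ are tight.

For $\mu\in\mathcal P_2$ define
\[
 G_\mu(v):=2\int_{w>v}w\,\mu(\mathrm dw).
\]
Along a convergent sequence in $\mathcal P_2$ these functions are uniformly bounded and converge outside the atoms of the limit. Thus $\mu\mapsto G_\mu$ is continuous into $L^2[-K,K]$ for each $K$.

\emph{The linear relation.}
For $|v|\le K$, (\ref{eq:R}) gives
\[
 \ell_n(v)=2\int_{w>v}w\,e^{n^{-1/3}(v-w)}\mu_n(\mathrm dw)-\eta_n(v)+O(n^{-1/6}).
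\]
Here $\eta_n(v)$ collects the terms containing $y_i$. They are martingale differences, so $\E\eta_n(v)^2\le4\sigma^2n^{-1/3}$. Replacing the exponential by $1$ changes the first term by at most $2n^{-1/3}\int|w|(|w|+K)\D\mu_n$. Consequently,
\begin{equation}\label{eq:first}
 \int_{-K}^K(\ell_n-G_{\mu_n})^2\D v=o_P(1).
\end{equation}

\emph{The quadratic relation.}
Let $g$ be Lipschitz with compact support. Applying (\ref{eq:occupation}) to $g(n^{1/3}u)$ and dividing by $n$, we get
\[
 \int g\,\ell_n^2\D v=\frac1n\sum_{i\le n}g(n^{1/3}f_i)|\nu_i|+O(n^{-1/6}).
\]
Since $f_i\to0$, Lemma~\ref{lem:local}(c) shows that $|\nu_i|-2y_i^2\to0$ almost surely. The sum $\frac1n\sum_{i\le n}g(n^{1/3}f_i)(y_i^2-\sigma^2)$ has second moment $O(1/n)$. Together with (\ref{eq:first}), this yields
\begin{equation}\label{eq:second}
 \int g\,G_{\mu_n}^2\D v-2\sigma^2\int g\D\mu_n=o_P(1).
\end{equation}

\emph{The limiting shape.}
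Let $\mu$ be a limit in law of a subsequence of $\mu_n$, and $G:=G_\mu$. Using (\ref{eq:second}) for a countable determining family of functions $g$, we see that almost surely $2\sigma^2\mu(\mathrm dv)=G(v)^2\D v$. So $\mu$ has no atoms and $G$ is continuous. The definition of $G$ now gives the differential equation
\[
 G'(v)=-\frac{v}{\sigma^2}\,G(v)^2.
\]
As $G$ is not identically zero, it vanishes nowhere, and $(1/G)'=v/\sigma^2$. Thus $G(v)=2\sigma^2/(q+v^2)$, where $q>0$ because $G$ is finite everywhere. The mass of $\mu$ is then $\pi\sigma^2q^{-3/2}$, which forces $q=\beta^2$.

The limit is therefore unique and non-random. With
\[
 a(v):=\frac{2\sigma^2}{\beta^2+v^2},
\]
we have proved that $\mu_n\to a^2\D v/(2\sigma^2)$ in probability in $\mathcal P_2$ and, by (\ref{eq:first}), that
\begin{equation}\label{eq:profile}
 \int_{-K}^K|\ell_n-a|\D v=o_P(1)\qquad\text{for every }K.
\end{equation}
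The limiting measure has second moment $\pi\sigma^2/\beta=\beta^2$, which gives (\ref{eq:cumulative2}). Finally, Lemma~\ref{lem:diffusion} in Appendix~\ref{app:diffusion} deduces (\ref{eq:student}) from (\ref{eq:profile}).
\end{proof}

\begin{remark}
By (\ref{eq:slln}), the excess quadratic loss $\sum_{i\le n}(|y_i-f_i|^2-|y_i-\theta|^2)$ is asymptotic to $\sum_{i\le n}|f_i-\theta|^2$ whenever the latter diverges. It is therefore asymptotic to $h\tr(\Sigma^{1/2})\,n^{1/2}$ in Theorem~\ref{thm:smooth} and, in probability, to $(\pi\sigma^2h)^{2/3}n^{1/3}$ in Theorem~\ref{thm:sobolev}. With a Gaussian kernel the order $\sqrt n$ familiar from worst-case bounds is attained by every non-degenerate i.i.d.\ source. The rougher kernel does better.
\end{remark}

\section{Further research}

Theorem~\ref{thm:sobolev} depends on the order of the real line. For tensor products of Sobolev kernels with $m\ge2$, and for the kernels $\exp(-|f-u|^\alpha)$ with $\alpha\in(0,2)\setminus\{1\}$, we have proved only the lower bound of Theorem~\ref{thm:lower}. We conjecture that $n^{1/(2+\alpha)}(f_n-\theta)$ has a non-degenerate limit law in these cases too. It would also be interesting to restore the data $x_n$ and find the law of the error when $\theta$ is replaced by a regression function.

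\appendix

\section{The remainder of a smooth field}\label{app:remainder}

We use the notation of the proof of Theorem~\ref{thm:smooth} and the facts established there up to (\ref{eq:apriori}). The idea is that a distant forecast, on average, moves mass in (\ref{eq:parts}) from $b_n$ and $Q_n$ to $J_n$, while a forecast near the origin hardly changes $Q_n$.

\begin{lemma}\label{lem:remainder}
Almost surely, $|b_n|+\|Q_n\|=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Write $f=f_{n+1}$. First,
\begin{equation}\label{eq:b}
 |b_n|\le C\sqrt n\,|f|.
\end{equation}
Indeed, if $f$ is interior, then $b_n=W_n(\Phi(0)-\Phi(f))$; otherwise $|f|\ge c$.

Fix $\delta\in(0,1)$. Let $\chi_n(b)$ be the squared distance from $b$ to the ball of radius $\delta\sqrt n$ about the origin, and put
\[
 \mathcal E_n:=\|Q_n\|^2+\chi_n(b_n).
\]
The gradient of $\chi_n$ is 2-Lipschitz. At $b_n$ it equals $2\lambda_nb_n$, where $\lambda_n\in[0,1]$ and $(1-\lambda_n)|b_n|\le\delta\sqrt n$. Put
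\[
 g_n:=Q_n\phi(f)+\lambda_n\gamma(f)b_n.
\]
Since $\chi_{n+1}\le\chi_n$ and $|r_{n+1}|\le D$,
\begin{equation}\label{eq:increment}
\begin{split}
 \mathcal E_{n+1}-\mathcal E_n\le{}&2\langle g_n,y_{n+1}\rangle-2\langle g_n,f\rangle\\
 &+D^2\|\phi(f)\|^2+D^2\,\III\{|b_n|>\delta\sqrt n-D\}.
\end{split}
\end{equation}
(When the indicator is zero, both $b_n$ and $b_{n+1}$ lie in the ball.)

By (\ref{eq:b}), for large $n$ the indicator vanishes unless $|f|\ge c\delta$. By (\ref{eq:apriori}), the last two terms of (\ref{eq:increment}) therefore sum to $O(\sqrt n)$ over the first $n$ rounds. Again by (\ref{eq:b}), $|g_n|\le C\sqrt n|f|$. So the first terms sum to a martingale with predictable variation $O(nT_n)=O(n^{3/2})$, which is $o(n)$ by (\ref{eq:slln}).

It remains to bound $-\langle g_n,f\rangle$. Let $p_n:=Q_n\phi(f)+\gamma(f)b_n$. Taking $y=0$ in (\ref{eq:K29}) gives $\langle S_n(f),f\rangle\ge0$. By (\ref{eq:field}) and the positivity of $P_n$,
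\[
 \langle p_n,f\rangle\ge\rho(f)\langle J_nf,f\rangle\ge-C|M_n||f|^2.
\]
We can write $g_n$ in two ways:
\[
 g_n=p_n-(1-\lambda_n)\gamma(f)b_n=\lambda_np_n+(1-\lambda_n)Q_n\phi(f).
\]
Each gives a bound, and together they give
\begin{align*}
 -\langle g_n,f\rangle&\le C|M_n||f|^2+C\sqrt n\,\min(\delta|f|,|f|^3)\\
 &\le C\bigl(|M_n|+\sqrt{\delta n}\bigr)|f|^2,
\end{align*}
with $C$ independent of $\delta$. Summing (\ref{eq:increment}) and using (\ref{eq:apriori}), we obtain almost surely
\[
 \limsup_{n\to\infty}\frac{\mathcal E_n}n\le C\sqrt\delta\,\limsup_{n\to\infty}\frac{T_n}{\sqrt n}.
\]
The last upper limit is finite and does not depend on $\delta$. Since $\|Q_n\|\le\sqrt{\mathcal E_n}$ and $|b_n|\le\delta\sqrt n+\sqrt{\mathcal E_n}$, the lemma follows on letting $\delta\to0$ along a sequence.
\end{proof}

\section{From the shape of the field to a single forecast}\label{app:diffusion}

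We use the notation of \S\ref{sec:sobolev}, Lemma~\ref{lem:local}, the convergence $f_n\to0$, and (\ref{eq:profile}). Over a stretch of order $n^{2/3}$ rounds the slope of $S_n$ hardly changes, while its value at the origin moves like a diffusion and forgets where it started.

\begin{lemma}\label{lem:diffusion}
The law of $n^{1/3}f_n$ converges to the law with density proportional to $(\beta^2+v^2)^{-3}$.
\end{lemma}

\begin{proof}
\emph{The diffusion.}
The function
\[
 \Psi(v):=\int_0^va(w)\D w=\frac{2\sigma^2}\beta\arctan\frac v\beta
\]
maps $\R$ onto $(-\beta^2,\beta^2)$ and has Lipschitz constant $a(0)$. Its inverse is $V(x):=\beta\tan(\beta x/(2\sigma^2))$. Consider the equation
\begin{equation}\label{eq:sde}
 \mathrm d\xi=-V(\xi)\D t+\sigma\D\mathcal W
\end{equation}
on $(-\beta^2,\beta^2)$, where $\mathcal W$ is a standard Brownian motion. Its scale density $\cos^{-4}(\beta x/(2\sigma^2))$ is not integrable at either end. So it has a strong solution that never reaches the ends, and a stationary density proportional to $\cos^4(\beta x/(2\sigma^2))$ (see \cite{karatzas}, \S5.5). Under the stationary law, $V(\xi)$ has density proportional to $(\beta^2+v^2)^{-2}a(v)$, which is the density in the lemma.

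\emph{Tightness.}
Let $Z_i:=S_i(0)$, so that
\begin{equation}\label{eq:Z}
 Z_{i+1}=Z_i+e^{-|f_{i+1}|}(y_{i+1}-f_{i+1}).
\end{equation}
By Lemma~\ref{lem:local}(a), $Z_if_{i+1}\ge0$. Since $\|\Phi(0)-\Phi(f)\|^2\le2|f|$, the argument for (\ref{eq:b}) gives $Z_i^2\le Ci|f_{i+1}|$. Hence, for $i<n$,
\[
 \E Z_{i+1}^2\le\E Z_i^2-\frac cn\,\E|Z_i|^3+D^2\le\E Z_i^2-\frac cn(\E Z_i^2)^{3/2}+D^2.
\]
The sequence $\E Z_i^2$ grows by at most $D^2$ per step, and does not grow when it exceeds $(D^2n/c)^{2/3}$. So
\begin{equation}\label{eq:Ztight}
 \E Z_i^2\le Cn^{2/3}\qquad(i\le n).
\end{equation}

\emph{Locating the forecast.}
Fix $\tau>0$ and let $n_0:=n-\lfloor\tau n^{2/3}\rfloor$. For $n_0\le i\le n$ we have $S_i'=|S_i|-L_i$, $|S_i|\le C\sqrt n$ and $L_{n_0}\le L_i\le L_n$. As $n_0/n\to1$, (\ref{eq:profile}) implies, for each $K$,
\[
 \epsilon_n:=\max_{n_0\le i\le n}\ \sup_{|v|\le K}\bigl|n^{-1/3}S_i(n^{-1/3}v)-n^{-1/3}Z_i+\Psi(v)\bigr|=o_P(1).
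\]
By Lemma~\ref{lem:local}(a), for such $i$ and $v$,
\begin{equation}\label{eq:locate}
\begin{aligned}
 n^{1/3}f_{i+1}&>v&&\text{if }\ n^{-1/3}Z_i>\Psi(v)+\epsilon_n,\\
 n^{1/3}f_{i+1}&\le v&&\text{if }\ n^{-1/3}Z_i<\Psi(v)-\epsilon_n.
\end{aligned}
\end{equation}

\emph{Coupling.}
For $t\in[0,\tau]$ put $i(t):=n_0+\lfloor tn^{2/3}\rfloor$ and
\[
 X_n(t):=n^{-1/3}Z_{i(t)},\qquad v_n(t):=n^{1/3}f_{i(t)+1}\exp(-|f_{i(t)+1}|).
\]
By (\ref{eq:Z}), uniformly in $t$,
\[
 X_n(t)=X_n(0)-\int_0^tv_n(s)\D s+n^{-1/3}\sum_{n_0<i\le i(t)}e^{-|f_i|}y_i+O(n^{-1/3}).
\]
Since $\E(1-e^{-|f_i|})^2\to0$, Doob's inequality allows us to drop the factors $e^{-|f_i|}$ from the sum with a uniform error $o_P(1)$. By Donsker's theorem and Skorokhod's representation, for each $n$ we can enlarge the probability space to carry a Brownian motion $\mathcal W$ such that the normalized sum equals $\sigma\mathcal W(t)+o_P(1)$, uniformly on $[0,\tau]$.

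Let $\xi$ be the stationary solution of (\ref{eq:sde}) driven by $\mathcal W$, and define
\[
 \Delta_n(t):=X_n(0)-\xi(0)-\int_0^t\bigl(v_n(s)-V(\xi(s))\bigr)\D s.
\]
Then $\sup_{t\le\tau}|X_n(t)-\xi(t)-\Delta_n(t)|=o_P(1)$. The rest of the comparison is made path by path.

Fix $\epsilon>0$. The variable $\sup_{t\le\tau}|V(\xi(t))|$ is finite, and its law does not depend on $n$. So, outside an event whose probability is as small as we please when $K$ is large, (\ref{eq:locate}) applies to $v=V(\xi(t))\pm\epsilon$ for all $t\le\tau$. If $\Delta_n(t)\ge2a(0)\epsilon$, then
\[
 X_n(t)\ge\Psi\bigl(V(\xi(t))+\epsilon\bigr)+a(0)\epsilon-o_P(1),
\]
with an error that is uniform in $t$. Also $\max_{i>n_0}|f_i|\to0$, and $xe^{-|x|}$ is increasing on $[-1,1]$. It follows from (\ref{eq:locate}) that, with probability tending to one, $v_n(t)\ge V(\xi(t))+\epsilon/2$ at all times when $\Delta_n(t)\ge2a(0)\epsilon$. The symmetric statement holds when $\Delta_n(t)\le-2a(0)\epsilon$. On this event $|\Delta_n|$ decreases at speed at least $\epsilon/2$ while it exceeds $2a(0)\epsilon$, and so
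\[
 |\Delta_n(\tau)|\le\max\bigl(2a(0)\epsilon,\ |\Delta_n(0)|-\epsilon\tau/2\bigr).
\]
By (\ref{eq:Ztight}) and $|\xi(0)|<\beta^2$, we have $\E\Delta_n(0)^2\le C$, with $C$ independent of $\tau$. Since $X_n(\tau)=n^{-1/3}Z_n$, Chebyshev's inequality gives
\[
 \limsup_{n\to\infty}\Prob\bigl(|n^{-1/3}Z_n-\xi(\tau)|>3a(0)\epsilon\bigr)\le\frac C{\epsilon^2\tau^2}.
\]
The law of $\xi(\tau)$ is the stationary law, whatever $n$ and $\tau$ are. Letting $\tau\to\infty$ and then $\epsilon\to0$, we conclude that $n^{-1/3}Z_n\Rightarrow\xi(0)$. This law has no atoms, so (\ref{eq:locate}) with $i=n$ yields, for every $v$,
\[
 \Prob(n^{1/3}f_{n+1}\le v)\to\Prob\bigl(\xi(0)\le\Psi(v)\bigr)=\Prob\bigl(V(\xi(0))\le v\bigr).\qedhere
\]
\end{proof}

\end{document}
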